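\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools,enumerate}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\rS}{\mathrm{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bi}{\mathbf{i}}

\begin{document}
\title[The complexity of the numerical radius and its dual norm]
{The quaternionic numerical radius in nearly matrix multiplication time, and the limits of its semidefinite characterization}
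\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Friedland showed that the numerical radius of a quaternionic matrix and its dual norm are values of semidefinite programs, and are computable in polynomial time. We compute the numerical radius deterministically to $b$ bits in $n^{\omega+o(1)}b^{3+o(1)}$ bit operations, where $\omega$ is the exponent of matrix multiplication. We show that computing the dual norm is P-complete. Finally, we answer Friedland's question on four arbitrary real symmetric matrices. Already for three matrices of a fixed large order, a semidefinite program giving the joint numerical radius within $\varepsilon$ has size at least a power of $1/\varepsilon$.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
Let $\HH$ denote the quaternions, and let $\F\in\{\R,\C,\HH\}$. Write $\rH_n(\F)$ for the selfadjoint matrices of order $n$ over $\F$, and $\rS_n=\rH_n(\R)$. The positive semidefinite matrices in $\rS_n$ form the cone $\rS_{n,+}$. We use $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The numerical radius of $A\in\HH^{n\times n}$ and its dual norm are
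\[
r(A)=\max\{|x^*Ax|: x\in\HH^n,\ \|x\|=1\},\qquad r^\vee(Y)=\max_{r(A)\le1}\Re\tr A^*Y.
\]
The joint numerical radius of $C=(C_1,\ldots,C_k)\in\rS_n^k$ is
\[
\mu(C)=\max\{\lambda_{\max}(C(t)):t\in\R^k,\ \|t\|=1\},\qquad C(t)=\sum_{l=1}^kt_lC_l.
\]
It is a norm, whose dual we denote by $\mu^\vee$.

Extending the complex results of Ando \cite{And73}, Mathias \cite{Mat93} and Friedland--Li \cite{FL23}, Friedland \cite[Theorem 5.5, Corollary 5.3]{Fri23} proved the semidefinite programming (SDP) characterizations
\begin{align}
r(A)&=\min\Big\{a:\begin{bmatrix}aI+Z&A\\A^*&aI-Z\end{bmatrix}\succeq0,\ Z\in\rH_n(\HH)\Big\},\label{sdpr}\\
r^\vee(Y)&=\min\Big\{\tr X:\begin{bmatrix}X&Y\\Y^*&X\end{bmatrix}\succeq0,\ X\in\rH_n(\HH)\Big\}.\label{sdpd}
\end{align}
He deduced that both norms can be approximated within $\varepsilon$ in time polynomial in the input and $|\log\varepsilon|$ \cite[Theorem 5.6]{Fri23}. He also wrote $r(A)$ as the joint numerical radius of four structured symmetric matrices. After \cite[Corollary 5.7]{Fri23} he asked whether the SDP characterization and the polynomial bound persist for four arbitrary symmetric matrices.

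The programs \eqref{sdpr} and \eqref{sdpd} have $\Theta(n^2)$ variables. The best bound that we know for such programs is $n^{4.5}+n^{2\omega}$ arithmetic operations, up to lower order and accuracy factors \cite{HJSTZ22}. Here $\omega<2.372$ is the exponent of matrix multiplication, and the preprint \cite{Ope26} gives $\omega\le9/4$. The main bounds for the recent solvers \cite{SZ26,SDP26} concern $O(n)$ constraints. For complex matrices the level-set methods \cite{MO05,Mit23} are much faster in practice. Their analysis gives rates of convergence with exact eigenvalue computations, and not a bit complexity.

The computational half of Friedland's question has a positive answer by Hu--Jiang--Li \cite{HJL22}, since $\mu(C)$ is the spectral norm of a $k\times n\times n$ tensor. Their polynomial algorithm does not come from an SDP. On the other side, Scheiderer \cite{Sch18} and Fawzi \cite{Faw21} showed that cones of nonnegative forms and of separable states have in general no exact SDP description. Lower bounds on the size in terms of a growing dimension are found in \cite{LRS15,GHR26}. Failure of exactness leaves open the possibility of programs of size polynomial in $|\log\varepsilon|$, like the linear programs for the disk in \cite{BTN01}. Our purpose is to sharpen Friedland's theorem and to determine how far it extends.

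The results are arranged as follows. Section \ref{sec:prel} collects the tools. In \S\ref{sec:fast} we replace the polynomial bound for $r(A)$ by $n^{\omega+o(1)}b^{3+o(1)}$ deterministic bit operations, for $b$-bit data and $\varepsilon=2^{-b}$ (Theorem \ref{thm:fast}). This at least halves the exponent of $n$ quoted above. We also observe that the problem is in NC. We obtain no faster algorithm for $r^\vee$, and \S\ref{sec:dual} gives a reason: a general trace minimization SDP reduces to one value of $r^\vee$ (Theorem \ref{thm:dual}). In particular, computing $r^\vee$ is P-complete. In \S\ref{sec:joint} we answer the SDP half of Friedland's question in the negative. For $k\le2$ the norm $\mu$ has an exact SDP of size $O(n)$. For every $k\ge3$ and every fixed $n\ge32000$, approximating $\mu$ or $\mu^\vee$ within $\varepsilon$ requires size $\varepsilon^{-\Omega(1)}$ (Theorem \ref{thm:joint}).

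\section{Preliminary results}\label{sec:prel}
\subsection{Schur complements and inversion}
Assume that $M_1\succ0$, and let
\[
M=\begin{bmatrix}M_1&B\\B^\top&M_2\end{bmatrix}\in\rS_m,\qquad S=M_2-B^\top M_1^{-1}B.
\]
Then $x_2^\top Sx_2$ is the minimum of $x^\top Mx$ over $x=(x_1,x_2)$ with $x_2$ fixed. Since $\|x_2\|\le\|x\|$, we get
\begin{equation}\label{schur}
\begin{aligned}
\lambda_{\min}(M)>0&\ \Rightarrow\ \lambda_{\min}(S)\ge\lambda_{\min}(M),\\
\lambda_{\min}(M)<0&\ \Rightarrow\ \lambda_{\min}(S)\le\lambda_{\min}(M).
\end{aligned}
\end{equation}

Fix $\beta>0$. Two integer matrices of order $m$ with $p$-bit entries can be multiplied exactly in $O(m^{\omega+\beta}p^{1+\beta})$ bit operations. The next lemma is the recursive inversion of \cite{DDH07}, with a certificate added.

\begin{lemma}\label{lem:inv}
Let $M\in\rS_m$ have dyadic entries of $O(\ell)$ bits, where $m,\|M\|\le2^\ell$. In $O(m^{\omega+\beta}\ell^{1+\beta})$ bit operations one can either reject $M$, or return a dyadic $X\in\rS_m$ with $\|X-M^{-1}\|\le2^{-\ell}$. If $M$ is not positive definite, it is rejected. If $M\succeq2^{-\ell}I$, it is not rejected.
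\end{lemma}
\begin{proof}
After padding by an identity block, $m=2^H$. We work with $p=O(\ell(H+1))$ binary digits on each side of the point, round symmetric matrices symmetrically, and reject upon overflow. Define $W=W(M)$ recursively. In order one, reject if $M\le0$, and otherwise round $M^{-1/2}$. In higher order, split $M$ into equal blocks as above and put
\begin{gather*}
W_1=W(M_1),\quad X_1=W_1W_1^\top,\quad \tilde S=M_2-B^\top X_1B,\\
W_2=W(\tilde S),\quad W=\begin{bmatrix}W_1&-X_1BW_2\\0&W_2\end{bmatrix}.
\end{gather*}
At the end, check exactly that $\|W\|_F^2\le2^{2\ell+1}$ and $\|W^\top MW-I\|_F\le2^{-3\ell-2}$. Reject if a check fails. If both hold, then $M\succ0$, and $M^{-1}=W(W^\top MW)^{-1}W^\top$ is within $2^{-\ell}$ of $X=WW^\top$. Each call uses two calls of half the order and $O(1)$ products. This gives the cost.

Assume that $M\succeq2^{-\ell}I$, and set $\kappa=2^{2\ell}$. Let $e_h$ bound $\|W^\top MW-I\|$ for inputs of order $2^h$ with spectrum in $[2^h/\kappa,\kappa/2^h]$. Our input is of this kind for $h=H$. We show by induction that $e_h\le\kappa^{O(h+1)}2^{-p}$, the case $h=0$ being clear. The matrices $M_1$ and $S$ have their spectra in the interval for $h$. Further, $I-M_1X_1$ and $\tilde S-S$ have norm at most $\kappa^{O(1)}(e_{h-1}+2^{-p})$. So the spectrum of $\tilde S$ lies in the interval for $h-1$. Apart from rounding, the blocks of $W^\top MW$ are
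\[
W_1^\top M_1W_1,\quad W_1^\top(I-M_1X_1)BW_2,\quad W_2^\top\big(\tilde S-B^\top X_1(I-M_1X_1)B\big)W_2.
\]
All factors have norm $\kappa^{O(1)}$. Thus there is no overflow, and $e_h\le\kappa^{O(1)}(e_{h-1}+2^{-p})$. If the constant in $p$ is large enough, both checks succeed.
\end{proof}

\subsection{Semidefinite approximations of a norm}
\begin{definition}\label{def:app}
Let $\cB$ be the unit ball of a norm, and $\varepsilon\ge0$. A \emph{semidefinite $\varepsilon$-approximation of size $s$} of this norm is a set
\[
\cK=\{z:L(z,z')\succeq0\text{ for some }z'\},\qquad \cB\subseteq\cK\subseteq(1+\varepsilon)\cB,
\]
where $L$ is an affine map into $\rS_s$.
\end{definition}
The number of auxiliary variables is unrestricted, and $L$ may depend on $\varepsilon$ in any way. Thus the definition covers the formulas in which the input enters a linear matrix inequality affinely. For example, \eqref{sdpr} and \eqref{sdpd} give $\varepsilon=0$ and $s=O(n)$. An SDP in which the input is the objective corresponds to an approximation of the dual norm.

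We use the following consequence of SDP duality \cite{GPT13}; see also \cite[proof of Theorem 7]{Faw21}. For $\cK$ as above there is a map $P:\cK\to\rS_{s+1,+}$ such that each affine function which is nonnegative on $\cK$ equals $z\mapsto\tr P(z)R$ for some $R\succeq0$. Apply this to the functions $1+\varepsilon-\langle\cdot,y\rangle$, with $y$ in the dual unit ball. The tuples $(t_l\xi\xi^\top)_{l=1}^k$ with $\|t\|=\|\xi\|=1$ lie in the unit ball of $\mu^\vee$. Hence an $\varepsilon$-approximation of size $s$ of either $\mu$ or $\mu^\vee$ yields matrices $P(t,\xi),R(C)\in\rS_{s+1,+}$ with
\begin{equation}\label{fact}
1+\varepsilon-\xi^\top C(t)\xi=\tr P(t,\xi)R(C),\qquad \|t\|=\|\xi\|=1,\ \mu(C)\le1.
\end{equation}

\subsection{Regular points of polynomials}
Call $z\in\R^d$ a \emph{$\rho$-regular} point of a real polynomial $g$ if
\[
|g(z')-g(z)|\le|g(z)|/3\quad\text{for all }z'\in\C^d\text{ with }\|z'-z\|\le\rho.
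\]
\begin{lemma}\label{lem:reg}
Let $d$ be fixed and $\deg g\le N$, where $N\ge1$. The points of $[0,1]^d$ that are not $\rho$-regular for $g$ form a set of measure $O(N^{d+2}\rho)$.
\end{lemma}
\begin{proof}
Put $\Lambda=1/(4d\rho)$. For a univariate polynomial $h$ of degree at most $N$, the inequality $|h'|>\Lambda|h|$ can hold only within distance $N/\Lambda$ of a root. So it holds on a set of measure at most $2N^2/\Lambda$. Apply this, on lines parallel to the axes, to the at most $(N+1)^d$ nonzero derivatives of $g$. Outside a set of measure $O(N^{d+2}/\Lambda)$ we obtain $|\partial^\alpha g(z)|\le\Lambda^{|\alpha|}|g(z)|$ for all $\alpha$. Taylor's formula then gives $|g(z')-g(z)|\le(e^{1/4}-1)|g(z)|$.
\end{proof}

\section{Fast computability of $r(\cdot)$}\label{sec:fast}
\subsection{Block tridiagonal matrices}
Let $T_N(D,E)$ be the block tridiagonal matrix with $N$ diagonal blocks $D$, superdiagonal blocks $E$ and subdiagonal blocks $E^*$. For complex matrices the link between such matrices and the numerical radius is classical \cite{And73,BJ23}. We need a quantitative form over $\HH$.

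\begin{lemma}\label{lem:toep}
For $A\in\HH^{n\times n}$ and $a\in\R$,
\[
a-r(A)\le\lambda_{\min}\big(T_N(aI,A/2)\big)\le a-r(A)+r(A)/N.
\]
\end{lemma}
\begin{proof}
The quadratic form in question is $a\sum\|x_j\|^2+\sum\Re\, x_j^*Ax_{j+1}$. Set $x_0=x_{N+1}=0$. Evaluate the optimal matrix of \eqref{sdpr} on $(x_j,x_{j+1})$ and sum over $0\le j\le N$. The terms containing $Z$ cancel, and the lower bound follows.

For the upper bound assume $A\ne0$. Choose a unit $x$ such that $w=x^*Ax$ has modulus $r(A)$. The quaternion $\zeta=-\bar w/|w|$ commutes with $w$. Hence $x_j=x\zeta^j$, $1\le j\le N$, satisfy $x_j^*Ax_{j+1}=-r(A)$ for $j<N$. The Rayleigh quotient of this vector is the upper bound.
\end{proof}

\subsection{The algorithm}
We use cyclic reduction. It was applied to the equation $X+A^*X^{-1}A=Q$ by Meini \cite{Mei02}, and as a definiteness test by Guo--Higham--Tisseur \cite{GHT09}. What we need here is that, by \eqref{schur}, the rounding errors of its steps only add up.

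\begin{theorem}\label{thm:fast}
Fix $\beta>0$. Let the real components of the entries of $A\in\HH^{n\times n}$ be fractions of integers of at most $b$ bits. Then $r(A)$ can be computed within $2^{-b}$, deterministically, in $O(n^{\omega+\beta}b^{3+\beta})$ bit operations.
\end{theorem}
\begin{proof}
Note that $|r(A)-r(A')|\le\|A-A'\|$. After scaling and rounding, we may assume that $\|A\|\le1$, that $A$ is dyadic with $O(\ell)$ bits, and that an error of $2\gamma$ is allowed. Here $\gamma=2^{-\ell}$, $\ell=O(b+\log n)$ and $2^\ell\ge16n$. Let $\hat A$ be the real matrix of $x\mapsto Ax$ on $\R^{4n}$. We give a test for a dyadic $a\in[0,1]$ which accepts if $a\ge r(A)+\gamma$ and rejects if $a\le r(A)-\gamma$. Bisection then needs $\ell$ tests.

Start with $D_0=aI$ and $E_0=\hat A/2$. For $j=0,\ldots,\ell$ do the following.
\begin{enumerate}[(a)]
\item Reject if an entry of $D_j$ exceeds $2$ in modulus. If $j<\ell$, do the same for $E_j$.
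\item Apply Lemma \ref{lem:inv} to $D_j$, with $6\ell$ in place of $\ell$. Reject if it rejects. Otherwise call its output $X_j$.
\item If $j=\ell$, accept. Otherwise compute
\[
D_{j+1}=D_j-E_j^\top X_jE_j-E_jX_jE_j^\top,\qquad E_{j+1}=-E_jX_jE_j,
\]
and round the entries to multiples of $2^{-5\ell}$.
\end{enumerate}
All the tests together use $O(\ell^2)$ inversions and products, which gives the stated cost.

To verify the test, put $N_j=2^{\ell+1-j}-1$, $T^{(j)}=T_{N_j}(D_j,E_j)$ and $\tau_j=\lambda_{\min}(T^{(j)})$. Suppose that step $j<\ell$ is completed, so that $D_j\succ0$. Eliminating the odd-numbered blocks of $T^{(j)}$ leaves the Schur complement
\[
T_{N_{j+1}}\big(D_j-E_j^\top D_j^{-1}E_j-E_jD_j^{-1}E_j^\top,\ -E_jD_j^{-1}E_j\big).
\]
As $\|E_j\|\le8n\le2^\ell$, this matrix is within $7\cdot2^{-4\ell}\le\eta:=\gamma/(4\ell)$ of $T^{(j+1)}$ in the spectral norm.

Assume that $a\ge r(A)+\gamma$. Lemma \ref{lem:toep}, \eqref{schur} and induction give $\tau_j\ge\gamma-j\eta\ge\gamma/2$ and $\frac\gamma2I\preceq D_j\preceq(1+j\eta)I$. For $j<\ell$, positivity of $T^{(j)}$ also gives $\|E_j\|\le2$. So no rejection occurs.

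Assume that $a\le r(A)-\gamma$. Then $\tau_0\le-\gamma+1/N_0\le-\gamma/3$. If the test accepted, \eqref{schur} would give $\tau_j\le-\gamma/3+j\eta<0$ for all $j\le\ell$. But $T^{(\ell)}=D_\ell$ is certified in (b) to be positive definite.
\end{proof}

For comparison with the next section we record a consequence of standard parallel algorithms.

\begin{proposition}\label{prop:nc}
With $b$ given in unary, approximating $r(A)$ within $2^{-b}$ is in NC.
\end{proposition}
\begin{proof}
Lemma \ref{lem:toep} also holds over $\C$. Letting $N\to\infty$ shows that $r(A)$ is the complex numerical radius of $\hat A=H_1+\bi H_2$, where $H_1,H_2\in\rH_{4n}(\C)$. So $r(A)$ is the largest $a$ such that $\det(aI-t_1H_1-t_2H_2)=0$ for some $t$ on the unit circle. The coefficients of this determinant can be computed in NC \cite{Ber84}. Quantifier elimination and decision over $\R$, with a fixed number of variables, are in NC \cite{Ren92}. Elimination of $t$ gives nonzero univariate polynomials, one of which vanishes at $r(A)$. Their roots can be approximated within $2^{-b}$ in NC \cite{Nef94}. For the real part $\alpha$ of each approximation, decide whether $r(A)\ge\alpha-2^{-b}$. Return the largest $\alpha$ that passes.
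\end{proof}

\section{The complexity of $r^\vee(\cdot)$}\label{sec:dual}
Formula \eqref{sdpd} reduces $r^\vee$ to an SDP. We prove a converse. Consider
\begin{equation}\label{gen}
val=\min\{\tr W:W\in\rS_{m,+},\ \tr A_iW=b_i,\ 1\le i\le q\},
\end{equation}
with integer $A_i\in\rS_m$ and $b_i$. Say that an integer $\Lambda\ge2$ \emph{bounds} \eqref{gen} if two conditions hold. First, $m$, $q$, $val$ and the moduli of the data are at most $\Lambda$. Second, there is a dual solution $y$ with $\sum y_iA_i\preceq I$, $\sum y_ib_i=val$ and $\sum|y_i|\le\Lambda$. Any larger integer is then also a bound.

\begin{theorem}\label{thm:dual}
From \eqref{gen} and a bound $\Lambda$, one can construct in logarithmic space a Gaussian rational matrix $Y$ of order $O(m^4+q)$ and rationals $\alpha$ and $\eta\ge\Lambda^{-O(1)}$ such that
\[
\Big|\frac{r^\vee(Y)-\alpha}{m\eta}-val\Big|\le\frac1\Lambda.
\]
\end{theorem}
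\begin{proof}
We first pass to a completion problem. Partition $\hat W\in\rS_{m^2}$ into blocks $\hat W_{ab}$ of order $m$, and impose
\begin{gather*}
\hat W_{ab}=0\quad(a\ne b),\qquad \hat W_{11}-\hat W_{1a}+\hat W_{a1}-\hat W_{aa}=0\quad(a>1),\\
\sum_{a,b}e_a^\top\hat W_{ab}A_ie_b=b_i\quad(1\le i\le q).
\end{gather*}
The solutions are the matrices $I\otimes W$ with $\tr A_iW=b_i$. Entrywise, these are $J=O(m^4+q)$ equations $u_j^\top\hat Wv_j=c_j$. Put
\[
U=[u_1\cdots u_J\ v_1\cdots v_J],\qquad B=\begin{bmatrix}I&U\\0&\theta I\end{bmatrix},\qquad G=B^{-1}B^{-\top},
\]
where $0<\theta<1$. Let $j'$ and $j''$ index the columns of $B$ containing $u_j$ and $v_j$. Define
\begin{equation}\label{compl}
\nu=\min\{\tr GS: S\in\rH_{m^2+2J}(\C),\ S\succeq0,\ S_{j'j''}=c_j\text{ for all }j\}.
\end{equation}
If $S=B^\top\tilde WB$, then $\tr GS=\tr\tilde W$. Taking $\tilde W=\diag(I\otimes W,0)$ shows that $\nu\le m\cdot val$. Conversely, an optimal $\tilde W$ has trace at most $\Lambda^2$. So the real part $\hat W$ of its leading block satisfies our equations up to $\theta\Lambda^{O(1)}$. Up to errors of this size,
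\[
\nu\ge m\tr\hat W_{11}\ge m\sum y_i\tr A_i\hat W_{11}=m\cdot val.
\]
Fix $\theta=\Lambda^{-O(1)}$ so that $|\nu/m-val|\le1/(2\Lambda)$.

We now encode the prescribed entries by opposite eigenvalues of a unitary matrix. Let $D$ be diagonal, with
\[
d_{j'}=\frac{j+\bi}{j-\bi},\qquad d_{j''}=-d_{j'},
\]
and the other diagonal entries equal to $1$. The map $\cL(X)=X+D^*XD$ multiplies the entry $(a,b)$ by $1+\bar d_ad_b$. This factor is zero if $\{a,b\}=\{j',j''\}$ for some $j$. Otherwise its modulus is at least $J^{-2}$. Let $F$ have the entry $c_j$ at $(j',j'')$ and $(j'',j')$, and zeros elsewhere. Set
\[
Y_0=D\Big(I-\frac\eta2F\Big),\quad K=\begin{bmatrix}B^{-\top}\\B^{-\top}D^*\end{bmatrix},\quad Y=KY_0K^*,\quad \alpha=\tr G(2I-\eta F).
\]
Since $Y$ is complex, the matrix $X$ in \eqref{sdpd} may be replaced by its complex part. Since $K$ is injective, it may also be compressed to the range of $K$. As $\tr KXK^*=\tr G\cL(X)$, we obtain
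\[
r^\vee(Y)=\min\{\tr G\cL(X):\cM(X)\succeq0\},\qquad \cM(X)=\begin{bmatrix}X&Y_0\\Y_0^*&X\end{bmatrix}.
\]
Consider the unitary matrix $V=\frac1{\sqrt2}\left[\begin{smallmatrix}D&D\\I&-I\end{smallmatrix}\right]$. The lower right block of $V^*\cM(X)V$ is $\eta S/2$, where $S=(\cL(X)-2I)/\eta+F$. If $\cM(X)\succeq0$, this $S$ is feasible in \eqref{compl}. Also $\tr G\cL(X)=\alpha+\eta\tr GS$. Hence $r^\vee(Y)\ge\alpha+\eta\nu$.

For the reverse inequality let $S$ be optimal in \eqref{compl}. There is a Hermitian $\Delta$ with $\cL(\Delta)=S-F$ and $\kappa:=\|\Delta\|+\|F\|\le\Lambda^{O(1)}$. Then
\[
V^*\cM(I+\eta\Delta)V=\diag(2I,0)+E,\qquad \|E\|\le\eta\kappa,\quad E_{22}=\eta S/2\succeq0.
\]
If $\eta\kappa\le1$, the quadratic form of this matrix at $(x_1,x_2)$ is at least $\|x_1\|^2-2\eta\kappa\|x_1\|\|x_2\|\ge-\eta^2\kappa^2\|x_2\|^2$. So $X=(1+\eta^2\kappa^2)I+\eta\Delta$ is feasible, and
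\[
r^\vee(Y)\le\alpha+\eta\nu+2\eta^2\kappa^2\tr G.
\]
A suitable $\eta=\Lambda^{-O(1)}$ gives the claimed accuracy. The inverse of $B$ is explicit, so the construction uses a bounded number of matrix products, which can be done in logarithmic space.
\end{proof}

\begin{corollary}
With $b$ given in unary, approximating $r^\vee$ within $2^{-b}$ is P-complete. Thus Proposition \ref{prop:nc} fails for $r^\vee$ unless $\mathrm{P}=\mathrm{NC}$.
\end{corollary}
\begin{proof}
The polynomial upper bound is \cite[Theorem 5.6]{Fri23}. For hardness we encode the circuit value problem by a linear program, as in \cite{DLR79}. Use nonnegative variables, and fix the inputs. Write $z=\neg x$ as $x+z=1$. Write $z=x\wedge y$ as $z+w_1=x$, $z+w_2=y$, $z+w_1+w_2+w_3=1$. The system has a unique solution, with entries $0$ and $1$. Adjoin a variable equal to $1-w$ for each variable $w$, and then one more copy of the output. The sum of all variables is a known integer plus the output. This is \eqref{gen} with diagonal $A_i$. Linear programming duality and Cramer's rule give a bound $\Lambda$ of polynomial length. Apply Theorem \ref{thm:dual}.
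\end{proof}

\section{SDP characterizations of the joint numerical radius}\label{sec:joint}
The number $\mu(C_1,C_2)$ is the complex numerical radius of $C_1+\bi C_2$. So for $k=2$ there is an exact SDP of size $O(n)$. For fixed $k\ge3$, choose $O(\varepsilon^{-(k-2)/2})$ unit vectors $(\theta_2,\ldots,\theta_k)$ whose convex hull contains the ball of radius $1/(1+\varepsilon)$. The conditions $\mu(C_1,\sum_{l\ge2}\theta_lC_l)\le1$ give an $\varepsilon$-approximation of size $O(n\varepsilon^{-(k-2)/2})$. A power of $1/\varepsilon$ cannot be avoided.

\begin{theorem}\label{thm:joint}
There is $\varepsilon_0>0$ with the following property. Let $k\ge3$, $n\ge32000$ and $0<\varepsilon<\varepsilon_0$. Then every semidefinite $\varepsilon$-approximation of $\mu$ or of $\mu^\vee$ on $\rS_n^k$ has size at least $\frac12\varepsilon^{-1/2400}$. In particular, neither norm has an exact SDP characterization of any size.
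\end{theorem}

Suppose that the bound fails for arbitrarily small $\varepsilon$, and put $s=\lfloor\varepsilon^{-1/2400}\rfloor$. Restricting and padding by zeros, we may assume that \eqref{fact} holds with
\begin{equation}\label{hyp}
k=3,\quad n=13\cdot2437,\quad \varepsilon\le s^{-2400},\quad P(t,\xi),R(C)\in\rS_{s,+}.
\end{equation}
In the rest of the section $s$ is large and all implied constants are absolute.

As in \cite{Sch18,Faw21}, we seek a contradiction by expanding the factorization at a generic point. However, $P$ need not be smooth at any useful scale. In the variable $\xi$ there are enough dimensions to smooth it by averaging. The variable $t$ has only two dimensions, and our test polynomial uses both. There we replace the unknown functions by holomorphic ones that satisfy the same linear relations with polynomial coefficients (Lemma \ref{lem:hol}). This replacement does not preserve sums of squares. We therefore need a nonnegative form for which linear relations alone prevent a representation as a sum of squares.

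\subsection{A nonnegative form}
The following example is modeled on Parimala's positive definite forms over $\R[x_1,x_2]$ that are not extended from $\R$ \cite{Par78}. Obstructions to sums of squares that come from the ideal of the zero set also appear in \cite{Ben22}.

\begin{lemma}\label{lem:form}
There is a nonnegative polynomial $q(y,w)$ on $\R^3\times\R^{15}$, homogeneous of degree $4$ in $y$ and $2$ in $w$, and there are homogeneous quadratic maps $z_1,\ldots,z_{26}:\R^3\to\R^{15}$, such that:
\begin{enumerate}[(a)]
\item The quadratic form $q((1,0,0),\cdot)$ is not zero.
\item $q(y,z_j(y))=0$ for all $y$ and $j$.
\item If $g:\R^2\to\R^{15}$ is a polynomial map of degree at most $2$, and $g(x)^\top z_j(1,x)=0$ for all $x$ and $j$, then $g=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Equip $\rS_3$ with the form $(M,N)=\tr MN-\tr M\tr N$, which has signature $(5,1)$. The vector $\ell=yy^\top$ is isotropic. Let $\iota$ denote contraction with $\ell$ on the exterior algebra of $\rS_3$. Thus $\iota(M\wedge N)=(\ell,M)N-(\ell,N)M$, $\iota^2=0$, and $\iota$ is adjoint to $\ell\wedge\cdot$. Identify $\bigwedge^2\rS_3$ with $\R^{15}$, and put
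\[
q(y,w)=(\iota w,\iota w).
\]
For $y\ne0$ our form is positive semidefinite on $\ell^\perp$, which contains $\iota w$. Hence $q\ge0$. For $y=(1,0,0)$ and $w=E_{22}\wedge(E_{12}+E_{21})$ we have $q=2$, which proves (a).

Let the $z_j$ be the elements $\ell\wedge M$ and $\iota\Theta$, where $M$ and $\Theta$ run over bases of $\rS_3$ and $\bigwedge^3\rS_3$. Since $\iota(\ell\wedge M)=-(\ell,M)\ell$ and $\iota^2=0$, we get (b).

For (c), homogenize $g$ to degree $2$. Represent the functional $g^\top$ by a bivector $\tilde g(y)$, using the induced nondegenerate form. The hypothesis says that $\iota\tilde g=0$ and $\ell\wedge\tilde g=0$. The six coordinates of $\ell$ generate an ideal of depth $3$ in $\R[y]$. So their Koszul complex is exact at $\bigwedge^2$ \cite[Theorem 17.4]{Eis95}, and $\tilde g=\ell\wedge M$ for a polynomial $M$. By homogeneity $M$ can be taken constant. Now $\iota\tilde g=0$ gives $(yy^\top,M)=0$ for all $y$. These matrices span $\rS_3$, so $M=0$.
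\end{proof}

\subsection{Factorizations of matrix polynomials}
Call $f(x,v)$ \emph{admissible} if it is a quadratic form in $v$ and a polynomial of degree at most $4$ in $x\in\R^2$, is nonnegative, and has coefficients $O(1)$. Let $\cX_0=[0,\frac12]^2$.

\begin{lemma}\label{lem:face}
Assume \eqref{hyp}. There are matrices $P(x,v)\in\rS_{s,+}$, for $x\in\cX_0$ and $v\in\R^{2437}$ with $\|v\|=\frac12$, with the following property. For every admissible $f$ there is $R\succeq0$ such that, uniformly,
\[
\tr P(x,v)R=f(x,v)+O(s^{-1200}).
\]
\end{lemma}
\begin{proof}
Let $m=2437$. Identify the Euclidean space $\R^{13m}$ with the triples $\xi=(\xi_0,\xi_1,\xi_2)\in\R^m\oplus\R^{3m}\oplus\R^{9m}$, with squared norm $\|\xi_0\|^2+2\|\xi_1\|^2+\|\xi_2\|^2$. We regard $C(t)$ as a quadratic form $C(t)[\xi]$ on this space. Define $C^0(t)[\xi]=2\xi_1^\top(t\otimes\xi_0)+2\xi_2^\top(t\otimes\xi_1)$. For unit $t$ and $\xi$,
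\[
1-C^0(t)[\xi]=e^2,\qquad e^2:=\|\xi_1-t\otimes\xi_0\|^2+\|\xi_2-t\otimes\xi_1\|^2.
\]
Put $\xi(t,v)=(v,t\otimes v,t\otimes t\otimes v)$. Then $\xi$ is within $O(e)$ of $\xi(t,\xi_0)$.

Multiply the part of $f$ that is constant in $x$ by $\|t\|^2$. Each monomial of $f((t_1,t_2),v)$ then becomes some $t_l$ times two coordinates of $\xi(t,v)$. So there is a triple $C^1$ of norm $O(1)$ with $C^1(t)[\xi(t,v)]=f((t_1,t_2),v)\ge0$ for unit $t$. With $\eta=s^{-1200}$ and unit $\xi$,
\[
(C^0-\eta C^1)(t)[\xi]\le1-e^2+O(\eta e)\le a,\qquad\text{where } a=1+O(\eta^2).
\]
Apply \eqref{fact} to $C=(C^0-\eta C^1)/a$, to $t=(x,\sqrt{1-\|x\|^2})$, and to the unit vector $\xi(t,v)$. After multiplication by $a/\eta$, its left side is $f(x,v)+O(\eta)$.
\end{proof}

Next we make the factorization linear in the vector variable. Rescaling a factorization and approximating it by polynomials are steps borrowed from \cite{LRS15}. The smoothing is the Fourier estimate for generic projections \cite{PS00}.

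\begin{lemma}\label{lem:lin}
Assume \eqref{hyp}, and let $\nu=15s^2$. There are a set $\cX\subseteq\cX_0$ of area at least $1/16$ and a bounded measurable map $\phi:\cX\to\R^\nu$ with the following property. For every admissible $f(x,w)$, $w\in\R^{15}$, there are $B_1,\ldots,B_{s^2}\in\R^{\nu\times15}$ of norm $O(1)$ such that
\begin{equation}\label{lin}
\Big(\sum_i(\phi(x)^\top B_iw)^2\Big)^{1/2}=\sqrt{f(x,w)}+O(s^{-225}\|w\|),\qquad x\in\cX,\ w\in\R^{15}.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Normalization.} Let $p=2420$. For $w\in[0,2]^{15}$ and $u\in[0,1]^p$, write $P(x,w,u)$ for the matrix of Lemma \ref{lem:face} at
\[
v=\tfrac1{100}\Big(1,w,u,\sqrt{2499-\|w\|^2-\|u\|^2}\Big).
\]
Admissible functions are equicontinuous on this domain. So we may round $(x,w,u)$ to a fine product grid and assume that $P$ is constant on its cells. Then only finitely many functions $P(x,\cdot,\cdot)$ occur, and all choices below are measurable.

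Compress to the span of the ranges of the values of $P$. Choose a matrix of maximal determinant in the convex hull of these values, and make it the identity by a congruence. Transform the matrices $R$ dually. Maximality gives $\tr P\le s$. Since $\tr R$ is a convex combination of numbers $\tr PR$, we have $\tr R=O(1)$. Pad by zeros to restore the order $s$.

\emph{Smoothing.} Extend $P$ by zero in $(w,u)$. For $L$ uniformly distributed in $[0,1/p]^{15\times p}$, put
\[
\Gamma(x,w)=\int_{[0,1]^p}P(x,w+Lu,u)\,du.
\]
Its Fourier transform in $w$ is $\hat\Gamma(x,\zeta)=\hat P(x,\zeta,-L^\top\zeta)$. Condition on all rows of $L$ except one for which $|\zeta_i|=\|\zeta\|_\infty$. This shows that $L^\top\zeta$ has density at most $(p/\|\zeta\|_\infty)^p$. By Plancherel's theorem,
\[
\mathbb E_L\int\|\zeta\|_\infty^p\|\hat\Gamma(x,\zeta)\|_F^2\,d\zeta\le p^p\iint\|P(x,w,u)\|_F^2\,dw\,du=O(s^2).
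\]
Also $\Gamma(x,\cdot)$ has $L^2$ norm $O(s)$. So we can fix $L$ and a set $\cX_1\subseteq\cX_0$ of area at least $1/8$ on which $\Gamma(x,\cdot)$ has Sobolev norm $O(s)$ of order $p/2=1210$. Since $1210>1202+15/2$, its continuous representative has $C^{1202}$ norm $O(s)$. We use this representative. By Jackson's theorem each entry is within $O(s^{-1201})$ of a polynomial of degree at most $s$ on $[0,1]^{15}$. Adding a multiple of $I$, we get a symmetric matrix polynomial $T(x,\cdot)$ with
\[
T\succ0,\qquad \|T-\Gamma\|=O(s^{-1200}),\qquad \tr T=O(s)\qquad\text{on }\cX_1\times[0,1]^{15}.
\]

\emph{Differentiation.} Let $T=HH^\top$ be the Cholesky factorization. For $i\ge j$,
\[
H_{ij}=g_{ij}/\sqrt{g_{j-1,j-1}\,g_{jj}},
\]
where $g_{00}=1$ and $g_{ij}$ is the minor of $T$ on the rows $1,\ldots,j-1,i$ and the columns $1,\ldots,j$. These are at most $s^2$ polynomials in $w$, of degree at most $s^2$. Take $\rho=s^{-37}$. By Lemma \ref{lem:reg}, for each $x\in\cX_1$ the points that are not $\rho$-regular for all of them have measure $O(1/s)$. By Fubini's theorem, some $w_0\in[\frac14,\frac34]^{15}$ is regular for all $x$ in a set $\cX\subseteq\cX_1$ of area at least $1/16$.

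For $x\in\cX$, the matrix $H(x,\cdot)$ extends holomorphically to the complex ball of radius $\rho$ about $w_0$. On this ball $|H_{ij}|\le2|H_{ij}(x,w_0)|$, so $\|H\|_F=O(\sqrt s)$. For a unit $w$ and $\eta=s^{-300}$, Cauchy's estimate gives, in the Frobenius norm,
\begin{equation}\label{tay}
H(x,w_0+\eta w)=H(x,w_0)+\eta\sum_lw_l\partial_lH(x,w_0)+O(s^{75}\eta^2).
\end{equation}
Let $\phi(x)$ list the entries of the $15$ matrices $\partial_lH(x,w_0)$. Nothing so far depends on $f$.

Now let $f$ be admissible. Then $f(x,w-Lu-w_0)$ is an admissible function of $(x,v)$. Let $R$ correspond to it. Averaging over $u$ shows that
\[
\|R^{1/2}H(x,w)\|_F^2=\tr T(x,w)R=f(x,w-w_0)+O(s^{-1200})
\]
on $\cX\times[0,1]^{15}$. Hence $\|R^{1/2}H(x,w_0)\|_F=O(s^{-600})$, and for a unit $w$,
\[
\|R^{1/2}H(x,w_0+\eta w)\|_F=\eta\sqrt{f(x,w)}+O(s^{-600}).
\]
By \eqref{tay}, the matrix $R^{1/2}\sum_lw_l\partial_lH(x,w_0)$ has Frobenius norm $\sqrt{f(x,w)}+O(s^{-225})$. Its $s^2$ entries have the form $\phi(x)^\top B_iw$ with $\|B_i\|=O(1)$. Homogeneity in $w$ gives \eqref{lin}.
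\end{proof}

\subsection{Holomorphic replacement}
The next lemma uses only the number of components of $\phi$ and the area of $\cX$. It is a quantitative analog of generic freeness of modules. For a polynomial map $c$, let $|c|$ be the Euclidean norm of its coefficients.

\begin{lemma}\label{lem:hol}
Let $\cX$ and $\phi$ be as in Lemma \ref{lem:lin}. There are a point $a\in\cX$ and a real rational map $\psi$, holomorphic on the complex ball $\|x-a\|\le s^{-13}$, with $\psi(a)=\phi(a)$ and the following property. Every polynomial map $c:\R^2\to\R^\nu$ of degree at most $2$ satisfies, on this ball,
\begin{equation}\label{hol}
|\psi(x)^\top c(x)|\le O(s^3)\Big(\sup_{\cX}|\phi^\top c|+s^{-225}|c|\Big).
\end{equation}
\end{lemma}
\begin{proof}
On the $6\nu$-dimensional space of such maps define a Euclidean norm by
\[
\|c\|_*^2=\int_{\cX}(\phi^\top c)^2+s^{-450}|c|^2.
\]
Let the rows of the $6\nu\times\nu$ polynomial matrix $M(x)$ be an orthonormal basis. The space contains the constant maps, so $M(x)$ has rank $\nu$ at each real $x$. Put
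\[
\Delta=\det M^\top M,\qquad \Pi=M(M^\top M)^{-1}M^\top.
\]
At real points $\Pi$ is an orthogonal projection, so its entries have modulus at most $1$.

The determinant $\Delta$ and the entries of $\Delta\Pi$ are $O(s^4)$ polynomials of degree $O(s^2)$. By Lemma \ref{lem:reg}, all points of $\cX$ outside a set of area $O(s^{4+8-13})$ are $s^{-13}$-regular for all of them. Moreover, $\int_{\cX}\|M\phi\|^2\le6\nu$. So there is a regular point $a\in\cX$ with $\|M(a)\phi(a)\|=O(s)$. On the complex ball about $a$, the polynomial $\Delta$ has no zero and the entries of $\Pi$ have modulus at most $2$. Thus $\|\Pi\|=O(s^2)$ there. Define
\[
\psi(x)=\big(M(x)^\top M(x)\big)^{-1}M(x)^\top M(a)\phi(a).
\]
Then $\psi(a)=\phi(a)$. Each $c$ can be written as $c(x)^\top=e^\top M(x)$ with a constant vector $e$ of norm $\|c\|_*$. Therefore $c(x)^\top\psi(x)=e^\top\Pi(x)M(a)\phi(a)$, which gives \eqref{hol}.
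\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:joint}]
Assume \eqref{hyp}. Take $\phi$, $a$ and $\psi$ from Lemmas \ref{lem:lin} and \ref{lem:hol}, and put $\delta=s^{-44}$. With $q$ from Lemma \ref{lem:form}, the function
\[
f(x,w)=q\big((\delta,x-a),w\big)
\]
is admissible. By part (a) of that lemma, $\sqrt{f(a,w)}$ is a positive constant times $\delta^2$ for some unit $w$. By \eqref{lin}, one of the $s^2$ matrices $B=B_i$ satisfies
\begin{equation}\label{low}
\|B^\top\phi(a)\|\ge c_0s^{-89},
\end{equation}
with an absolute $c_0>0$. By \eqref{lin} and part (b), on $\cX$ we have
\[
\|B^\top\phi(x)\|=O(1),\qquad \phi(x)^\top Bz_j(\delta,x-a)=O(s^{-225}).
\]
Put $h=B^\top\psi$. Apply \eqref{hol} to the columns of $B$, and to the maps $c(x)=Bz_j(\delta,x-a)$. On the complex ball of radius $s^{-13}$ about $a$ this yields
\[
\|h(x)\|=O(s^3),\qquad h(x)^\top z_j(\delta,x-a)=O(s^{-222}).
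\]
Let $g(y)$ be the Taylor polynomial of degree $2$ of $h(a+\delta y)$, $y\in\R^2$. For $\|y\|\le1$, Cauchy's estimate bounds the remainder by $O(s^3(\delta s^{13})^3)=O(s^{-90})$. As $z_j(\delta,\delta y)=\delta^2z_j(1,y)$, we get
\[
\max_j\max_{\|y\|\le1}|g(y)^\top z_j(1,y)|=O(s^{-90})+O(s^{-134}).
\]
By Lemma \ref{lem:form}(c), the left side is a norm on the fixed finite dimensional space of maps $g$ of degree at most $2$. Hence $\|g(0)\|=O(s^{-90})$. But $g(0)=B^\top\phi(a)$, which contradicts \eqref{low} for large $s$.

An exact characterization is an $\varepsilon$-approximation for every $\varepsilon>0$, so the last assertion follows.
\end{proof}

\begin{corollary}
The joint numerical radius on $\rS_n^k$ has semidefinite $\varepsilon$-approximations of size polynomial in $n$ and $|\log\varepsilon|$ if and only if $k\le2$. In particular, the SDP statement of \cite[Corollary 5.7]{Fri23} does not extend to arbitrary quadruples, in the sense of Definition \ref{def:app}.
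\end{corollary}

The constants in Theorem \ref{thm:joint} have not been optimized. We do not know the least $n$ for which such a bound holds, nor the true exponent of $\varepsilon$.

\end{document}
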